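\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{A quantitative Open Gap Lemma for semiorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The half-open gaps of a set $S\subseteq\R$ cannot always be removed by a strictly increasing function $g$ such that $x+1<y\Leftrightarrow g(x)+1<g(y)$. We ask how short they can be made. We prove that the infimum of the achievable bounds on their lengths is always $0$ or the reciprocal of a positive integer, whether or not $S$ is bounded. The same holds for the jumps of the Scott--Suppes representations of any representable semiorder whose main trace is continuous and compatible with the topology. The integer is given by a min--max formula, which characterizes Estevan's $\epsilon$-continuity in this class. For the bounded semiorders of the class we also characterize $r$-continuity, for every $r>0$, by forbidden preference cycles. Every value $1/n$ occurs, and a semiorder may be $\epsilon$-continuous on each bounded part while its optimal bound is $1$. Finally, the infimum of the total length of the half-open gaps of $g(S)$ is an integer or infinite.
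\end{abstract}

\section{Introduction}\label{s1}

Debreu's \emph{Open Gap Lemma} says that any set of real numbers can be freed of its non-open gaps by a strictly increasing change of scale \cite{Debreu}. Here a \emph{gap} of $S\subseteq\R$ is a maximal non-degenerate interval that misses $S$ and has points of $S$ on both sides. The half-open gaps, also called \emph{bad gaps}, are the ones that make a utility function discontinuous. If the change of scale must also preserve a threshold, they may be impossible to remove. In this paper we ask \emph{how short they can be made}.

The question belongs to the theory of semiorders, which Luce introduced in economics to model intransitive indifference \cite{Luce}. A \emph{semiorder} on a nonempty set $X$ is an asymmetric relation $\prec$ such that, for all $x,y,z,w\in X$,
\begin{enumerate}[(1)]
\item if $x\prec y$ and $z\prec w$, then $x\prec w$ or $z\prec y$;
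\item if $x\prec y\prec z$, then $x\prec w$ or $w\prec z$.
\end{enumerate}
We write $x\precsim y$ when $y\prec x$ fails, and $x\sim y$ when $x\precsim y\precsim x$. An \emph{SS-representation} is a function $u\colon X\to\R$ with $x\prec y\Leftrightarrow u(x)+1<u(y)$. The semiorder is \emph{bounded} if it has no infinite increasing or decreasing sequence. When $u$ exists, this means that $u(X)$ is bounded. The \emph{main trace} is defined by
\[
x\prec^0 y\iff x\prec z\precsim y\ \text{ or }\ x\precsim z\prec y\ \text{ for some }z\in X.
\]
It is the strict part of a total preorder, whose indifference is denoted by $\sim^0$.

Scott and Suppes showed that finite semiorders have SS-representations \cite{SS}, and Candeal and Indur\'ain solved the general existence problem \cite{CI}; see also \cite{BP1,BP2}. When $X$ carries a topology $\tau$, continuous representations are subject to further obstructions \cite{CCIZ,EGI}. This led Estevan to compare the size of the discontinuities with the threshold \cite{E1,E2}. We measure the jump of $u$ at $x$ by
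\[
\omega_u(x)=\inf_{x\in U\in\tau}\ \sup_{y\in U}|u(y)-u(x)|.
\]
The semiorder is \emph{$r$-continuous} if it has an SS-representation with $\omega_u(x)<r$ for all $x$. It is \emph{$\epsilon$-continuous} if it is $r$-continuous for every $r>0$. So the number to be determined is
\[
\rho=\inf_u\ \sup_{x\in X}\omega_u(x),
\]
where $u$ runs over the SS-representations. We keep the standing assumptions of \cite[Section 2]{E2}, and call a semiorder on $(X,\tau)$ \emph{admissible} if it satisfies them:
\begin{itemize}
\item it has an SS-representation;
\item $\tau$ is \emph{compatible} with the trace, that is, open sets are unions of $\sim^0$-classes;
\item the trace is \emph{continuous}, that is, all sets $\{y:y\prec^0x\}$ and $\{y:x\prec^0y\}$ are open.
\end{itemize}

In \cite{E2}, $\epsilon$-continuity is a step towards continuity. It is derived, for bounded semiorders, from a list of conditions that are necessary for a continuous representation. It is also recalled there, from \cite{E1}, that those conditions are not necessary for $\epsilon$-continuity and that some semiorders are not $\epsilon$-continuous. We know of no earlier characterization of $r$-continuity or $\epsilon$-continuity, and of no study of the possible values of $\rho$.

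We prove that every admissible semiorder, bounded or not, satisfies
\[
\rho\in\Big\{1,\frac12,\frac13,\dots\Big\}\cup\{0\}.
\]
Thus a representation with jumps at most $0.99$ can always be replaced by one with jumps at most $0.51$. The number $1/\rho$ is the largest number of ways of dividing $X$ into consecutive grades with no discontinuity in common. It is also the least size of an obstruction that we call a \emph{barrier} (Theorem~\ref{Tgeneral}). For bounded semiorders, $1/\rho$ is the least number of arbitrarily small perturbations, at fixed points, needed to close a cycle with more strict preferences than indifferences (Theorem~\ref{Tbounded}).

Several ingredients have earlier sources. Partitions into consecutive sets of mutually indifferent elements underlie the constructions of Bouyssou and Pirlot \cite{BP1,BP2}. Potentials and cycles in weighted digraphs are standard tools for finite semiorders \cite{PV}. The nearest integrality results we know concern that finite setting: Pirlot's minimal representation \cite{Pirlot} and the representation polyhedron of Balof, Doignon and Fiorini \cite{BDF}. Rounding after a uniformly distributed shift is a standard device of combinatorial optimization. Our min--max argument uses the augmenting paths of network flow theory \cite{FF}, and is related to recent Menger-type theorems for ends of digraphs \cite{HH,Reich}. The proofs below do not depend on these results or on those of \cite{E1,E2}.

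\medskip
\emph{The paper is organized as follows.} Section~\ref{s2} introduces gradings and barriers and derives the bounds on $\rho$ that they give. Section~\ref{s3} shows that these bounds meet, states the outcome as a gap lemma for subsets of $\R$, and gives examples. Section~\ref{s4} treats the total length of the bad gaps.

\section{Necessary conditions for $r$-continuity}\label{s2}

To treat semiorders and subsets of $\R$ together, we work in the following setting.
\begin{quote}
(H) $X$ is nonempty and carries a linear order $<$, a topology in which all sets $\{y:y<x\}$ and $\{y:x<y\}$ are open, and a semiorder $\prec$ with a strictly increasing SS-representation.
\end{quote}
Under (H), a \emph{representation} means a strictly increasing SS-representation, and $\rho$ and $r$-continuity refer to these.

An admissible semiorder reduces to (H) on passing to $X/{\sim^0}$. Indeed, let $s\colon X\to X$ select one element of each class. If $u$ is an SS-representation, so is $u\circ s$, and compatibility gives $\omega_{u\circ s}(x)\le\omega_u(s(x))$. Hence passing to the quotient changes neither $\rho$ nor $r$-continuity. On the quotient, $\prec^0$ is a linear order, and by its definition every SS-representation is strictly increasing for it. For an admissible semiorder, the notions defined in this section refer to the quotient.

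A nonempty set $S\subseteq\R$ also satisfies (H), with its usual order, its own order topology and the relation $x+1<y$. We assume (H) from now on, unless stated otherwise.

\begin{definition}
A \emph{cut} is a partition $c=(A_c,B_c)$ of $X$ into nonempty sets such that $a<b$ for all $a\in A_c$, $b\in B_c$. It \emph{separates} the points of $A_c$ from those of $B_c$. Cuts are linearly ordered by inclusion of their lower parts. A cut is \emph{bad} if one of its parts is not closed. For a nondecreasing $v\colon X\to\R$ put
\[
j_v(c)=\inf v(B_c)-\sup v(A_c),\qquad J(v)=\sup\{j_v(c):c\text{ is bad}\},
\]
with $\sup\emptyset=0$.
\end{definition}

The jump $j_v(c)$ is additive and positively homogeneous in $v$, since it is the limit of $v(b)-v(a)$ as $a$ increases in $A_c$ and $b$ decreases in $B_c$.

If $c$ is bad, some point $p_c$ of one part lies in the closure of the other. By (H), either $p_c=\min B_c$ and $A_c$ has no maximum, or $p_c=\max A_c$ and $B_c$ has no minimum. For the order topology, every cut of one of these two kinds is bad. So, for a representation $g$ of a set $S\subseteq\R$, the positive jumps at bad cuts are exactly the lengths of the bad gaps of $g(S)$.

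\begin{lemma}\label{Lomega}
If $v$ is nondecreasing, then $\sup_x\omega_v(x)=J(v)$.
\end{lemma}

\begin{proof}
The number $\omega_v(x)$ is the larger of the contributions of the points $y\le x$ and of the points $y\ge x$. Let $A=\{y:y<x\}$. If $x\notin\overline A$, the first contribution is $0$. Otherwise $c=(A,X\setminus A)$ is a bad cut with $p_c=x$. Every neighbourhood of $x$ then meets $A$, and $\{y:a<y\}$ is a neighbourhood of $x$ for each $a\in A$. So the first contribution is $j_v(c)$. The second is treated symmetrically. Every bad cut $c$ arises in this way at $x=p_c$.
\end{proof}

\begin{definition}
A \emph{weak representation} is a nondecreasing $v\colon X\to\R$ such that
\[
x\prec y\Rightarrow v(y)-v(x)\ge1,\qquad x\sim y\Rightarrow|v(y)-v(x)|\le1.
\]
\end{definition}

\begin{lemma}\label{Lmix}
If $u$ is a representation and $v$ is a weak representation, then $(1-t)v+tu$ is a representation for $0<t\le1$. Moreover, $\rho$ is the infimum of $J(v)$ over all weak representations.
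\end{lemma}

\begin{proof}
The first claim follows by adding the defining inequalities. Since $J((1-t)v+tu)\le(1-t)J(v)+tJ(u)$, the second follows from Lemma~\ref{Lomega} once we have a representation with finite $J$.

Take any representation $u$. Let $E=\bigcup_x(u(x)-1,u(x)+1)$ and $\varphi(t)=\int_0^t\mathbf 1_E$. For $x<y$, the difference $\varphi(u(y))-\varphi(u(x))$ equals $u(y)-u(x)$ if the latter is at most $2$, and it is at least $2$ otherwise. So $\varphi\circ u$ is a representation. A gap of $u(X)$ meets $E$ in a set of measure at most $2$, whence $J(\varphi\circ u)\le2$.
\end{proof}

The next notion records where an integer-valued weak representation changes its value.

\begin{definition}
A \emph{grading} is a set $G$ of cuts such that $x$ and $y$ are separated by at least one cut of $G$ whenever $x\prec y$, and by at most one whenever $x\sim y$.
\end{definition}

Fix a representation $u$ and define the \emph{height} of a cut by $h(c)=\sup u(A_c)$. Lebesgue measure is denoted by $\lambda$.

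\begin{lemma}\label{Lgrad}
\begin{enumerate}[\rm(a)]
\item A grading $G$ has finitely many cuts in each bounded range of heights. In particular, it is finite if $\prec$ is bounded. There is an integer-valued weak representation $v_G$ whose jump is $1$ at the cuts of $G$ and $0$ at all other cuts.
\item Let $v$ be a weak representation, and put $v_\theta=\lfloor v+\theta\rfloor$ for $\theta\in[0,1)$. Then $G_\theta(v)=\{c:j_{v_\theta}(c)>0\}$ is a grading. For each cut $c$, the set $T_c=\{\theta:c\in G_\theta(v)\}$ is measurable and $\lambda(T_c)\le j_v(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c_1<c_2<c_3<c_4$ belong to $G$. Take $x$ between $c_1$ and $c_2$, and $y$ between $c_3$ and $c_4$. Two cuts of $G$ separate them, so $x\prec y$. Therefore
\begin{equation}\label{eheight}
h(c_4)\ge u(y)>u(x)+1\ge h(c_1)+1.
\end{equation}
This proves the finiteness claims. We can thus define $v_G$, up to an integer constant, by letting $v_G(y)-v_G(x)$ be the number of cuts of $G$ that separate $x<y$. It is a weak representation. Given a cut $c$, start from any $a\in A_c$ and $b\in B_c$. After increasing $a$ and decreasing $b$ finitely many times, no cut of $G$ other than $c$ separates them. This gives the stated jumps.

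(b) The map $t\mapsto\lfloor t+\theta\rfloor$ is nondecreasing and commutes with adding $1$, so $v_\theta$ is a weak representation. As $v_\theta$ is integer-valued, $v_\theta(y)-v_\theta(x)$ is the sum of its jumps between $x<y$. Hence $G_\theta(v)$ is a grading. With $s=\sup v(A_c)$ and $t=\inf v(B_c)$, we have
\begin{equation}\label{eround}
j_{v_\theta}(c)=\lfloor t+\theta\rfloor-\lfloor s+\theta\rfloor
\end{equation}
for all $\theta$ with at most one exception. The right-hand side is a nonnegative integer, and its integral over $[0,1)$ is $t-s=j_v(c)$.
\end{proof}

\begin{definition}
Gradings $G_1,\dots,G_n$, not necessarily distinct, are \emph{independent} if $G_i\cap G_j$ contains no bad cut for $i\ne j$. Let $N\in\{1,2,\dots,\infty\}$ be the supremum of the numbers $n$ for which such gradings exist.

A \emph{barrier} is a sequence $(Z_m)_{m\in\N}$ of finite sets of bad cuts, of bounded size, such that every grading meets $Z_m$ for all sufficiently large $m$. Its \emph{width} is $\max_m|Z_m|$.
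\end{definition}

How large $m$ must be may depend on the grading. A finite set of bad cuts that meets every grading gives a constant barrier. Example~\ref{Enonlocal} will show why we also need barriers that move.

\begin{proposition}\label{Peasy}
\begin{enumerate}[\rm(a)]
\item $\rho\le1/N$, where $1/\infty=0$.
\item If there is a barrier of width $k$, then $\rho\ge1/k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $G_1,\dots,G_n$ are independent, then $v=\frac1n\sum_iv_{G_i}$ is a weak representation with $J(v)\le1/n$. Apply Lemma~\ref{Lmix}.

(b) Let $(Z_m)$ be the barrier and $v$ a weak representation. In the notation of Lemma~\ref{Lgrad}(b), each $\theta\in[0,1)$ lies in $\bigcup_{c\in Z_m}T_c$ for all large $m$. By dominated convergence,
\begin{equation}\label{ecover}
\lambda\Big(\bigcup_{c\in Z_m}T_c\Big)\longrightarrow1.
\end{equation}
The left-hand side is at most $\sum_{c\in Z_m}j_v(c)\le kJ(v)$.
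\end{proof}

\section{A quantitative Open Gap Lemma: $r$-continuous SS-representability}\label{s3}

To show that the two bounds meet, we shall view gradings as paths in a digraph. A \emph{double ray} is a two-way infinite directed path $\cdots\to a_{-1}\to a_0\to a_1\to\cdots$.

The following lemma is a close relative of two known results. Hamann and Heuer characterize the combined degree of an end of a digraph by sequences of finite vertex sets that every ray of the end eventually meets \cite{HH}. Reich proves a Menger theorem for ends with a fixed separator, in which paths ending in dominating vertices are counted too \cite{Reich}. We need a form that counts only double rays and lets the separator move in both directions, so we give a full proof.

\begin{lemma}\label{Lmenger}
Let $D$ be a digraph without directed cycles. Let $h$ be a real function on its vertices that does not decrease along arcs and goes from $-\infty$ to $+\infty$ along every double ray. Suppose that $D$ has $k$ vertex-disjoint double rays $P_1,\dots,P_k$, but does not have $k+1$. Then there are sets $Z_m$ $(m\in\N)$, each consisting of at most $k$ vertices of $F=P_1\cup\dots\cup P_k$, such that every double ray meets $Z_m$ for all sufficiently large $m$.
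\end{lemma}

\begin{proof}
Split each vertex $a$ into two vertices $a^-,a^+$ of height $h(a)$, joined by an \emph{inner arc} $a^-\to a^+$. Replace each arc $a\to b$ by $a^+\to b^-$. Call the result $D^*$. We identify the double rays of $D$ with those of $D^*$. For a set $K$ of indices, write $F_K=\bigcup_{i\in K}P_i$.

The \emph{residual digraph} $R$ is obtained from $D^*$ by adding the reverse of every arc of every $P_i$, and then deleting the inner arcs $a^-\to a^+$ with $a\in F$.

\medskip
\emph{Step 1. $R$ has no two-way infinite walk along which $h$ goes from $-\infty$ to $+\infty$.}

Such a walk visits each vertex finitely often, so we may erase the loops of its backward half and of its forward half. The two resulting paths have finitely many common vertices. Joining them at the earliest of these on the backward path gives a walk $L$ of the same kind with no repeated vertex.

Define $f$ on the arcs of $D^*$ as follows. Start with $1$ on the arcs of the $P_i$ and $0$ elsewhere. Add $1$ if $L$ uses the arc, and subtract $1$ if $L$ uses its reverse. Then $f$ takes nonnegative integer values, is at most $1$ on inner arcs, and has equal inflow and outflow at each vertex. Every vertex has an inner arc as its only incoming or its only outgoing arc, so this common value is at most $1$. Since there are no directed cycles, the support of $f$ is a disjoint union of double rays.

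Each double ray has exactly one arc from $\{h\le0\}$ to $\{h>0\}$. The walk $L$ crosses between these sets finitely often, and once more upwards than downwards. So the support of $f$ consists of $k+1$ double rays, a contradiction.

\medskip
\emph{Step 2. Closed sets and their exits.}

For $-\infty\le t<\infty$, let $R_t$ be the subdigraph of $R$ induced on $\{h\ge t\}$. Call a set $W$ of its vertices \emph{$t$-closed} if no arc of $R_t$ leaves $W$. Because of the reversed arcs, $W\cap P_i$ is then an initial segment of $P_i\cap R_t$.

An arc of $D^*$ that leaves $W$ has both ends in $R_t$. It must therefore be the inner arc of some $a\in F$, and we call $a$ an \emph{exit} of $W$. If an exit $a$ lies on $P_i$, then $a^-$ is the last vertex of $W\cap P_i$. So each $P_i$ carries at most one exit.

Let $\approx$ be the equivalence relation on $\{1,\dots,k\}$ generated by the pairs $(i,j)$ for which the forward half of some double ray meets both $P_i$ and $P_j$ infinitely often. We claim:
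\begin{quote}
$(*)$ If a $t$-closed set $W$ contains a forward tail of $P_i$, and $i\approx j$, then $W$ contains $P_j\cap R_t$.
\end{quote}
It suffices to consider a generating pair, witnessed by a double ray $Q$. Then $Q$ visits $W$ arbitrarily late and leaves it at most $k$ times. So a forward tail of $Q$ lies in $W$. Hence $W$ contains arbitrarily late vertices of $P_j$, which proves $(*)$.

\medskip
\emph{Step 3. Let $K$ be an $\approx$-class such that no infinite walk of $R$ with $h\to+\infty$ starts in $F_K$. Then there are sets $Z^K_m\subseteq F_K$, of size at most $|K|$, with the following property: every double ray whose forward half meets $F_K$ infinitely often meets $Z^K_m$ for all large $m$.}

First, there is $t\in\N$ such that each vertex of $F_K\cap R_t$ reaches only finitely many vertices of $F_K$ within $R_t$. Otherwise, for every $t\in\N$ choose a vertex $w_t\in F_K\cap R_t$ that reaches infinitely many. The set reached from $w_t$ in $R_t$ is $t$-closed and contains a forward tail of some $P_i$ with $i\in K$. By $(*)$ it contains $w_{t+1}$. Concatenating walks from $w_t$ to $w_{t+1}$ in $R_t$ gives an infinite walk with $h\to+\infty$, against the hypothesis.

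Fix such a $t$. Let $W_m$ be the set reached in $R_t$ from the finitely many vertices of $F_K$ with $t\le h\le m$, these vertices included. It is $t$-closed, and $W_m\cap F_K$ is finite. Let $Z^K_m$ be the set of its exits on $F_K$.

Let $Q$ be a double ray whose forward half meets $F_K$ infinitely often. By the definition of $\approx$, there is a vertex $q$ of $Q$ in $F_K\cap R_t$ after which $Q$ meets $F$ only in $F_K$. If $m\ge h(q)$, then $q\in W_m$. Since $W_m\cap F_K$ is finite, $Q$ leaves $W_m$ after $q$. It does so at an exit on $F_K$, as required.

\medskip
\emph{Step 4. Construction of $Z_m$.}

Let $W$ be the set of last vertices of the backward infinite walks of $R$ along which $h$ comes from $-\infty$. It is $(-\infty)$-closed. Let $Z^0$ be its set of exits, and put
\[
I^+=\{i:P_i\subseteq W\},\qquad I^-=\{i:P_i\cap W=\emptyset\}.
\]
Then $|Z^0|\le k-|I^+|-|I^-|$.

By $(*)$, $I^+$ is a union of $\approx$-classes. By Step 1, each of them satisfies the hypothesis of Step 3. Taking unions, we get sets $Z_m^+$ of size at most $|I^+|$. They are met, for large $m$, by every double ray whose forward half meets $F_{I^+}$ infinitely often.

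Now reverse all arcs of $D$ and replace $h$ by $-h$. This reverses $R$, so the complement of $W$ becomes $(-\infty)$-closed. By $(*)$, $I^-$ is a union of classes of the corresponding equivalence relation. These classes satisfy the hypothesis of Step 3 by the definition of $W$. We get sets $Z_m^-$ of size at most $|I^-|$. They are met, for large $m$, by every double ray of $D$ whose backward half meets $F_{I^-}$ infinitely often.

Put $Z_m=Z^0\cup Z_m^+\cup Z_m^-$. Let $Q$ be a double ray that avoids $Z^0$, so that it never leaves $W$.

Suppose that $Q$ meets $W$. Then a forward tail of $Q$ lies in $W$. This tail meets $F$ infinitely often, since otherwise a later tail would be a walk of $R$ starting in $W$, contradicting Step 1. So it meets some $P_i$ at arbitrarily late vertices, all in $W$. Thus $i\in I^+$, and $Q$ meets $Z_m^+$ for large $m$.

Suppose that $Q$ misses $W$. Its backward half meets $F$ infinitely often, since otherwise a backward tail would be a walk of $R$ and would lie in $W$. So it meets some $P_i$ at arbitrarily early vertices, all outside $W$. Thus $i\in I^-$, and $Q$ meets $Z_m^-$ for large $m$.
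\end{proof}

\begin{proposition}\label{Pbarrier}
If $N$ is finite, there is a barrier of width at most $N$. If in addition $\prec$ is bounded, some set of at most $N$ bad cuts meets every grading.
\end{proposition}

\begin{proof}
We first arrange that $u(X)$ is unbounded in both directions. If $s=\sup u(X)$ is finite, add points with values $s+2,s+4,\dots$, and proceed similarly below. Extend $<$ and $\prec$ by means of $u$, and let the new points form a discrete topological summand. No new cut is bad. A grading of the larger space restricts to a grading of $X$, and a grading of $X$ extends to the larger space by adding all the new cuts. So $N$ and the barriers are unchanged.

For cuts $c<d$, draw an arc $c\to d$ if the elements of $B_c\cap A_d$ are pairwise indifferent and $x\prec y$ for all $x\in A_c$, $y\in B_d$. We claim that the gradings are exactly the vertex sets of the double rays.

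Inequality \eqref{eheight} holds for any path $c_1\to c_2\to c_3\to c_4$, so $h$ goes from $-\infty$ to $+\infty$ along a double ray. Hence each element of $X$ lies between two consecutive cuts of the double ray. The definition of the arcs then shows that these cuts form a grading. Conversely, a grading has cuts of arbitrarily large and arbitrarily small height, because it separates all pairs $x\prec y$. By Lemma~\ref{Lgrad}(a) it is ordered like $\Z$. If $c<d$ are consecutive in it, then none of its cuts separates two points of $B_c\cap A_d$, while two of them separate $A_c$ from $B_d$. So $c\to d$, and the claim holds.

Form $D$ by replacing each cut that is not bad by $N+1$ copies, with the same height and the same adjacencies. For $n\le N+1$, the digraph $D$ has $n$ disjoint double rays if and only if there are $n$ independent gradings. So Lemma~\ref{Lmenger} applies with $k=N$ and gives sets $Z_m\subseteq F$.

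A cut that is not bad has a copy outside $F$. Hence every grading lifts to a double ray that meets $F$ only in bad cuts. It follows that the sets $Z_m'$ of bad cuts in $Z_m$ form a barrier.

If the original semiorder is bounded, then $F$ contains finitely many bad cuts, by Lemma~\ref{Lgrad}(a). So some set occurs infinitely often among the $Z_m'$, and this set meets every grading.
\end{proof}

We begin with the bounded case, where the obstruction can be expressed by preferences and neighbourhoods alone. Its name recalls the money pumps of decision theory.

\begin{definition}
Let $k\ge1$. A \emph{$k$-pump} is a list of points $p_1,\dots,p_k$, with repetitions allowed, that has the following property. For all neighbourhoods $U_i$ of $p_i$ there is a sequence $x_0,x_1,\dots,x_l=x_0$ in which each step is designated as one of
\begin{itemize}
\item a \emph{strict step}: $x_j\prec x_{j+1}$;
\item an \emph{indifferent step}: $x_j\sim x_{j+1}$;
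\item a \emph{slip}: for some $i$, one of $x_j,x_{j+1}$ is $p_i$ and the other lies in $U_i$;
\end{itemize}
and which has at most $k$ slips and more strict steps than indifferent steps.
\end{definition}

\begin{theorem}[\textbf{The Bounded Theorem}]\label{Tbounded}
Let $\prec$ be a bounded admissible semiorder on $(X,\tau)$, and let $k\ge1$ be an integer. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\rho>1/(k+1)$;
\item some set of at most $k$ bad cuts meets every grading;
\item there is a $k$-pump;
\item $\prec$ is not $\frac1k$-continuous;
\item $\rho\ge1/k$.
\end{enumerate}
Consequently, for $r>0$, the semiorder is $r$-continuous if and only if it has no $k$-pump with $k\le1/r$. It is $\epsilon$-continuous if and only if it has no $k$-pump for any $k$.
\end{theorem}

\begin{proof}
By compatibility, pumps pass to $X/{\sim^0}$ and lift from it. So we may assume that $<$ is the trace.

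(i)$\Rightarrow$(ii). Proposition~\ref{Peasy}(a) gives $N\le k$. Apply Proposition~\ref{Pbarrier}.

(ii)$\Rightarrow$(iii). List the cuts as $c_1,\dots,c_k$, repeating some if necessary, and let $p_i=p_{c_i}$. Given $U_i$, choose $q_i\in U_i$ separated from $p_i$ by $c_i$. Write $\{p_i,q_i\}=\{a_i,b_i\}$ with $a_i<b_i$. Consider the digraph on $X$ with an arc $x\to y$ of weight $1$ when $x\prec y$, an arc $x\to y$ of weight $-1$ when $x\sim y$, and $k$ extra arcs $b_i\to a_i$ of weight $0$. If some closed walk has positive weight, then so does some cycle without repeated arcs, and this cycle is the required sequence.

Suppose that no closed walk has positive weight. Deleting closed subwalks then turns any walk into a path of at least the same weight. A path splits into at most $k+1$ stretches without extra arcs, and the weight of each stretch is at most the increase of $u$ along it. So all walks have weight at most $(k+1)\operatorname{diam}u(X)$.

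Let $v(x)$ be the largest weight of a walk ending at $x$. Then $v(y)\ge v(x)+1$ if $x\prec y$, and $v(y)\ge v(x)-1$ if $x\precsim y$. By the definition of the trace, $v$ is nondecreasing. So it is an integer-valued weak representation. The extra arcs give $v(a_i)\ge v(b_i)$, hence $j_v(c_i)=0$. Thus the grading $G_0(v)$ contains no $c_i$, contradicting (ii).

(iii)$\Rightarrow$(iv). Suppose that a representation $u$ has $\omega_u(p_i)<1/k$ for all $i$. Choose $U_i$ on which $|u-u(p_i)|<1/k$, and take the corresponding closed sequence. The increment of $u$ is greater than $1$ at a strict step, at least $-1$ at an indifferent step, and greater than $-1/k$ at a slip. So the total increment is positive, which is impossible.

The implications (iv)$\Rightarrow$(v)$\Rightarrow$(i) are immediate.

Finally, a $k$-pump with $k\le1/r$ rules out $r$-continuity, by (iv). If there is no such pump, put $k=\lfloor1/r\rfloor$. Then $\rho\le1/(k+1)<r$, by the equivalence when $k\ge1$ and by Proposition~\ref{Peasy}(a) when $k=0$.
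\end{proof}

We now drop boundedness.

\begin{theorem}[\textbf{The General Theorem}]\label{Tgeneral}
Let $\prec$ be an admissible semiorder on $(X,\tau)$, or assume {\rm(H)}. Then
\[
\rho=\frac1N,
\]
and $N$ equals the least width of a barrier, or $\infty$ if there is no barrier. In particular, $\prec$ is $r$-continuous for every $r>1/N$ and for no $r<1/N$. It is $\epsilon$-continuous if and only if it has no barrier.
\end{theorem}

\begin{proof}
By Proposition~\ref{Peasy}, a barrier of width $k$ gives $1/k\le\rho\le1/N$, so that $k\ge N$. If $N=\infty$, then $\rho=0$ and there is no barrier. If $N$ is finite, Proposition~\ref{Pbarrier} gives a barrier with $k\le N$, and equality holds throughout.
\end{proof}

For sets of real numbers the result reads as follows. Part (b) can be checked on the given set, without reference to gradings.

\begin{corollary}[\textbf{Quantitative Open Gap Lemma}]\label{Cgap}
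Let $S\subseteq\R$ be nonempty. Consider the strictly increasing functions $g\colon S\to\R$ such that $x+1<y\Leftrightarrow g(x)+1<g(y)$. Let $\rho(S)$ be the infimum, over these $g$, of the supremum of the lengths of the bad gaps of $g(S)$.
\begin{enumerate}[\rm(a)]
\item $\rho(S)$ is $0$ or the reciprocal of a positive integer.
\item Let $n\ge1$ and $\eta>0$. Suppose that every union of at most $n$ bad gaps of $S$ projects to a set of measure at most $1-\eta$ in $\R/\Z$. Then $\rho(S)\le1/(n+1)$.
\item If $S$ is bounded and no finite union of closures of bad gaps projects onto $\R/\Z$, then $\rho(S)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{Tgeneral} for the order topology of $S$. For the other parts, take $v$ to be the identity in Lemma~\ref{Lgrad}(b). By \eqref{eround}, the set $-T_c$ agrees modulo $1$, up to finitely many points, with the projection of the gap at $c$. It is finite if $j_v(c)=0$.

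If $\rho(S)>1/(n+1)$, there is a barrier of width at most $n$, and \eqref{ecover} contradicts the hypothesis of (b). If $S$ is bounded and $\rho(S)>0$, there is a constant barrier by Proposition~\ref{Pbarrier}. By \eqref{ecover}, the closures of finitely many bad gaps then project to a closed set of full measure, which is all of $\R/\Z$. This proves (c).
\end{proof}

We close the section with three examples. The first two satisfy (H) with the order topology.

\begin{example}[Every value $1/n$ occurs]
For $0\le i<n$, let $a_i=i/n$ if $i$ is even and $a_i=1+i/n$ if $i$ is odd. Put $b_i=a_i+1/n$ and
\[
S=[-2,4]\setminus\bigcup_{i=0}^{n-1}[a_i,b_i).
\]
The removed intervals have disjoint closures, and $S$ is order isomorphic to a compact interval. For every $t\in[-2,4]$, one of $t\pm1$ lies in $[-2,0)\cup[2,4]\subseteq S$. So the trace is the usual order and the semiorder is admissible. The identity shows that $\rho\le1/n$.

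Let $u$ be any representation, and put $\ell_i=\sup\{u(x):x<a_i\}$. Reading indices modulo $n$, we claim that
\[
\ell_{i+1}\le u(b_i)+(a_{i+1}-b_i).
\]
If $a_{i+1}-b_i=\pm1$, this is immediate from the definition of a representation. In the only other case, $n$ is even, $b_i=2$ and $a_{i+1}=0$. Then $[1-1/n,1)\subseteq S$, so each $x<0$ satisfies $x\prec y\prec2$ for some $y\in S$, and the claim follows. Summing over $i$ gives $\sum_i(u(b_i)-\ell_i)\ge1$. Hence $\rho=1/n$.
\end{example}

\begin{example}[$\epsilon$-continuity is not decided by the bounded parts]\label{Enonlocal}
Let
\[
S=(-\infty,0]\cup\bigcup_{m\ge0}\Big(m,\,m+\frac1{m+2}\Big].
\]
This set is order isomorphic to $\R$. Since $S-1\subseteq S$, the trace is the usual order and the semiorder is admissible.

Let $u$ be a representation, and put $\alpha=\inf\{u(x):x>0\}$. A sequence of $m$ indifferences gives $u(m+\frac1{m+2})\le u(\frac1{m+2})+m$. Each $y\in S$ with $y>m+1$ is the end of a chain $x_0\prec\dots\prec x_{m+1}=y$ in $S$ with $x_0>0$, so $u(y)>\alpha+m+1$. Therefore the jump of $u$ across the gap that ends at $m+1$ is at least
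\[
1+\alpha-u\Big(\frac1{m+2}\Big),
\]
which tends to $1$. Thus $\rho=1$.

Now fix $M\in\N$ and consider $S_M=S\cap(-\infty,M+1)$. For $0<t<1/(M+2)$, the cuts just below the points $m+t$, with $m\in\Z$ and $m\le M$, form a grading of $S_M$. Different values of $t$ give disjoint gradings. So $S_M$ is $\epsilon$-continuous, and hence so is every bounded subspace of $S$.

These gradings are the restrictions of the gradings $G_{1-t}(\mathrm{id})$ of $S$, so no finite set of cuts meets every grading of $S$. Moreover, the identity shows that $S$ is $1$-continuous. Thus, without boundedness, condition (v) of Theorem~\ref{Tbounded} implies neither (ii) nor (iv).
\end{example}

\begin{example}[Continuity of the trace is needed]
Let $X=\R$ with the relation $x+1<y$, and let $\beta>0$. For each integer $m\ge0$, choose a sequence in $((m+1)\beta,(m+2)\beta)$ that decreases to $(m+1)\beta$. Declare a set open if, whenever it contains $m\beta$, it contains a tail of the $m$th sequence. The trace is the usual order, so the topology is compatible with it, but the trace is not continuous.

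The identity gives $\rho\le\beta$. Every SS-representation $u$ is increasing, so $\omega_u(m\beta)\ge u((m+1)\beta)-u(m\beta)$. For $x>1$, dividing $[0,x]$ into $\lceil x\rceil-1$ equal parts gives a $\prec$-chain, whence $u(x)-u(0)\ge x-1$. Averaging over $m$ yields $\rho\ge\beta$. So every positive real number occurs as $\rho$ once continuity of the trace is dropped.
\end{example}

\section{A version for the total length of the gaps}\label{s4}

The rounding of Lemma~\ref{Lgrad} also applies to the sum of the jumps. Under (H), put
\[
\Sigma(v)=\sum_{c\text{ bad}}j_v(c),\qquad\sigma=\inf\{\Sigma(u):u\text{ is a representation}\}.
\]
For a set $S\subseteq\R$, this is the infimum of the total length of the bad gaps of $g(S)$, over the functions $g$ of Corollary~\ref{Cgap}.

\begin{theorem}\label{Ttotal}
Under {\rm(H)}, the number $\sigma$ is a nonnegative integer or $\infty$. If no $\prec$-chain has more than $l$ elements, then $\sigma\le l-1$, and this bound is sharp for every $l\ge1$.
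\end{theorem}

\begin{proof}
Suppose that $\sigma$ is finite. Let $n=\lfloor\sigma\rfloor$, and choose a representation $u$ with $\Sigma(u)<n+1$. The set $C$ of bad cuts with $j_u(c)>0$ is countable. The function
\[
M(\theta)=\sum_{c\in C}j_{u_\theta}(c)
\]
takes values in $\{0,1,\dots,\infty\}$, and by \eqref{eround} its integral over $[0,1)$ is $\Sigma(u)$. Hence $E=\{\theta:M(\theta)\le n\}$ has positive measure. Put
\[
\psi(t)=\frac1{\lambda(E)}\int_E\lfloor t+\theta\rfloor\,d\theta.
\]
This function is continuous and nondecreasing, and $\psi(t+1)=\psi(t)+1$. So $v=\psi\circ u$ is a weak representation, and it has no jump at a bad cut outside $C$. By \eqref{eround},
\[
\Sigma(v)=\frac1{\lambda(E)}\int_EM(\theta)\,d\theta\le n.
\]
Letting $t\to0$ in the representations $(1-t)v+tu$ gives $\sigma\le n$. Thus $\sigma=n$.

Now suppose that chains have at most $l$ elements. Let $v(x)$ be the largest number of elements of a chain ending at $x$. This function is nondecreasing, and $x\prec y$ implies $v(y)\ge v(x)+1$. If $v(y)\ge v(x)+2$, there is $z\prec y$ with $v(z)>v(x)$. Then $x<z$, and so $x\prec y$. Thus $v$ is a weak representation, and $\Sigma(v)\le l-1$. Every representation $u$ is bounded, so $\Sigma(u)$ is finite. Mixing as before gives $\sigma\le l-1$.

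For sharpness, take $S=\bigcup_{i=0}^{l-1}[2i,2i+1)$. Its chains have at most $l$ elements, and every representation jumps by at least $1$ across each of its $l-1$ bad gaps.
\end{proof}

In particular, if the bad gaps of $S$ have total length less than $1$, then their total length can be made arbitrarily small while keeping the threshold.

\section{Concluding remarks}\label{s5}

For admissible semiorders, the scale of $r$-continuity is discrete. The optimal bound on the jumps is $0$ or the reciprocal of an integer, and the optimal bound on their sum is an integer or infinite. Both facts come from the observation that every representation is an average of integer-valued weak representations. The absence of barriers is necessary and sufficient for $\epsilon$-continuity, with no assumption on boundedness or on Cantor sets in the image.

Our results concern infima, and we have not determined when these are attained. For $\rho=0$, that is the problem of continuous representability studied in \cite{E2}. For unbounded semiorders, Theorem~\ref{Tgeneral} decides $r$-continuity for every $r$ except $r=\rho$. Both outcomes occur at that value: the semiorder of Example~\ref{Enonlocal} is $1$-continuous, while $(-\infty,0)\cup[1,\infty)$ with its order topology also has $\rho=1$ and is not.

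\end{document}
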